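# A short proof of the rates of convergence of interval bounding operations

Claude

*Autonomous unpublished manuscript*

**Abstract** Scholz (2012) showed that the natural interval bounding operation has rate of convergence one if the objective function is a Lipschitzian single-use expression of Lipschitzian single-use expressions. He also showed that the centered and Baumann's bounding operations have rate two if the partial derivatives have this form. We give a shorter, self-contained proof under the same assumptions. The quadratic rate turns out to be the linear rate, applied to a directional derivative of the objective function. A single inequality therefore yields both the validity and the rate of all three bounds, with explicit constants and for any point of expansion in the box.

**Keywords** Global optimization · Interval analysis · Geometric branch-and-bound · Rate of convergence · Centered forms

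## 1 Introduction

A geometric branch-and-bound method approaches the problem

$$\min_{x\in X} f(x)$$

on a box $X\subset\mathbb R^n$ by subdivision. On each subbox it computes a lower bound and evaluates $f$ at one point. The rate of convergence of Schöbel and Scholz (2010) measures how fast the gap between these two numbers closes as the subbox shrinks.

Scholz (2012) determined this rate for three bounds from interval analysis. For functions composed of Lipschitzian single-use expressions as in Definition 3 below, the natural interval extension has rate one (his Theorem 5). If the partial derivatives have that form, the centered form and the form of Baumann (1988) have rate two (his Theorem 6 and Corollary 7).

These results have classical relatives, in which the error is measured against the exact range of $f$. The exactness of single-use expressions and the linear convergence of natural extensions go back to Moore (1966, 1979). Alefeld and Herzberger (1983, Chap. 3) obtain linear estimates by treating repeated occurrences of a variable as independent, and we use that idea too. For the quadratic convergence of centered forms see Hansen (1969), Chuba and Miller (1972), and Krawczyk and Nickel (1982); for higher orders see Cornelius and Lohner (1984) and Zhang et al. (2026). Apart from Scholz's proof, the closest argument is in Neumaier (1990, Sect. 2.3). It bounds the error of a centered form with an arbitrary center by the width of the slope enclosure times the distance from the center.

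The arguments of Scholz and Neumaier have two stages. One first bounds the widths of the derivative enclosures, and then compares two vectors in these enclosures, one coming from the function and one from the bound. We replace both stages by a reduction. The second-order bound for $f$ is precisely the *natural* bound for

$$t\mapsto f(b)+\nabla f(t)^T(z-b),$$

where $b$ is the point of expansion and $z$ is the evaluation point. This function satisfies the assumptions of the first-order theorem, with a constant proportional to $\|z-b\|$. That factor supplies the second power of the diameter.

Sections 2 and 3 contain the definitions and one classical lemma, with proof. The rates are proved in Sect. 4, where the only outside result we use is the mean value theorem. Examples follow in Sect. 5, and Sect. 6 compares the proof with the earlier ones.

## 2 Interval analysis

**Notation 1** All intervals are nonempty and compact, and we write $I=[I^L,I^R]$. A ***box*** is a product $Y=Y_1\times\dots\times Y_n$ of intervals. Its Euclidean diameter is $\delta(Y)$ and its center is $c(Y)$. The range of a function $e$ on $Y$ is $e(Y)$.

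**Definition 2** An ***expression*** $e$ is a formula built from constants and variables by binary operations $\star\in\{+,-,\cdot,/,\min,\max\}$ and continuous functions $op$ of one variable, such as the square. Its ***natural interval extension*** $E(Y)$ is obtained by substituting $Y_k$ for $x_k$ and evaluating by the rules

$$I\star J=\{u\star v: u\in I,\ v\in J\},\qquad op(I)=\{op(u):u\in I\}.$$

We say that $E(Y)$ ***exists*** if each operation is defined on the whole of its operands. An expression is ***single-use*** if no variable appears in it twice.

Extensions are denoted by the corresponding capital letters. Both rules preserve inclusions, so an extension that exists on a box exists on all of its subboxes. The following fact is classical, see Moore (1979) or Neumaier (1990).

**Lemma 1** *If $e$ is single-use and $E(Y)$ exists, then $E(Y)=e(Y)$.*

*Proof* We use induction on the formula. The claim is clear for constants and variables, and it passes from $u$ to $op(u)$ by definition. If $e=u\star v$, then $u$ and $v$ depend on disjoint sets of coordinates. Since $Y$ is a box, the pair $(u,v)$ maps $Y$ onto $u(Y)\times v(Y)$. Hence $e(Y)=u(Y)\star v(Y)=U(Y)\star V(Y)=E(Y)$. □

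Next we give a name to Scholz's assumptions.

**Definition 3** Let $X$ be a box and $K,\lambda\ge0$. An expression

$$e(x)=h(m_1(x),\dots,m_s(x))$$

is ***$(K,\lambda)$-admissible*** on $X$ if $h,m_1,\dots,m_s$ are single-use, the extensions $M_j(X)$ exist, $H$ exists on $B=M_1(X)\times\dots\times M_s(X)$, and

$$|h(u)-h(v)|\le K\|u-v\|_\infty,\qquad |m_j(x)-m_j(y)|\le\lambda\|x-y\|_2$$

for all $u,v\in B$, all $x,y\in X$, and all $j$.

Every function satisfying the conditions of Lemma 4 or Theorem 5 in Scholz (2012) is admissible. Take for $K$ the Euclidean Lipschitz constant of $h$ times $\sqrt s$, and for $\lambda$ the largest Lipschitz constant of the $m_j$. The constants may always be increased, so finitely many admissible expressions have a common pair $(K,\lambda)$.

## 3 Bounding operations

The following notions are due to Schöbel and Scholz (2010).

**Definition 4** A ***bounding operation*** for $f:X\to\mathbb R$ assigns to every box $Y\subseteq X$ a point $P(Y)\in Y$ and a number $LB(Y)$ with $LB(Y)\le f(x)$ for all $x\in Y$. It has ***rate of convergence*** $p$ if, for some $C>0$ independent of $Y$,

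$$f(P(Y))-LB(Y)\le C\cdot\delta(Y)^p\quad\text{for all boxes } Y\subseteq X.$$

## 4 Interval inclusion functions

### 4.1 Natural interval bounding operation

This operation is given by $LB(Y)=F(Y)^L$ and $P(Y)=c(Y)$.

**Theorem 2** *Let $f$ be $(K,\lambda)$-admissible on $X$. For every box $Y\subseteq X$ and every $x\in Y$,*

$$0\le f(x)-F(Y)^L\le K\lambda\,\delta(Y).\tag{1}$$

*In particular, the natural interval bounding operation has rate of convergence $p=1$.*

*Proof* Write $f=h(m_1,\dots,m_s)$. Lemma 1, applied to the $m_j$ and to $h$, gives

$$F(Y)=\{h(m_1(y^1),\dots,m_s(y^s)) : y^1,\dots,y^s\in Y\}.\tag{2}$$

Taking all $y^j=x$ shows that $f(x)\in F(Y)$. Any element of (2) differs from $f(x)$ by at most $K\max_j|m_j(y^j)-m_j(x)|\le K\lambda\,\delta(Y)$. □

### 4.2 Centered interval bounding operation

Let $f$ be continuously differentiable on $X$, and let $g_k$ be an expression for $\partial f/\partial x_k$. Given a box $Y\subseteq X$ and any point $b\in Y$, put

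$$LB(Y)=f(b)+\sum_{k=1}^n\big(G_k(Y)\cdot(Y_k-b_k)\big)^L,\qquad P(Y)=z.\tag{3}$$

Here $z_k$ is any endpoint of $Y_k$ with

$$\big(G_k(Y)\cdot(z_k-b_k)\big)^L=\big(G_k(Y)\cdot(Y_k-b_k)\big)^L.$$

Such an endpoint exists because a product of two intervals attains its minimum at a pair of endpoints. The centered interval bounding operation is the case $b=c(Y)$.

**Theorem 3** *Let $f$ be continuously differentiable on $X$, and let $g_1,\dots,g_n$ be $(K,\lambda)$-admissible on $X$. For every box $Y\subseteq X$ and every $b\in Y$, the number $LB(Y)$ in (3) is a lower bound for $f$ on $Y$, and*

$$f(z)-LB(Y)\le K\lambda\,\|z-b\|_1\,\delta(Y)\le\sqrt n\,K\lambda\,\delta(Y)^2.$$

*In particular, the centered interval bounding operation has rate of convergence $p=2$.*

*Proof* Fix $x\in Y$ and consider the following expression in $t$, in which $f(b)$ and $x_k-b_k$ are constants:

$$\varphi(t)=f(b)+\sum_{k=1}^n g_k(t)\cdot(x_k-b_k).$$

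It is $(K\|x-b\|_1,\lambda)$-admissible. Indeed, if $g_k=h_k(m_{k1},\dots,m_{ks_k})$, take all the $m_{kj}$ as inner expressions and $f(b)+\sum_k h_k(u^k)\cdot(x_k-b_k)$ as outer expression, with disjoint blocks of variables $u^k$. The latter is single-use and has Lipschitz constant $\sum_k K|x_k-b_k|$ for the maximum norm.

By the mean value theorem, $f(x)=\varphi(\xi)$ for some $\xi\in Y$. So inequality (1) for $\varphi$ at $\xi$ reads

$$0\le f(x)-\Phi(Y)^L\le K\lambda\,\|x-b\|_1\,\delta(Y).$$

Finally,

$$\Phi(Y)^L=f(b)+\sum_{k=1}^n\big(G_k(Y)\cdot(x_k-b_k)\big)^L$$

is at least $LB(Y)$ because $x_k\in Y_k$, and it equals $LB(Y)$ for $x=z$. Since $\|z-b\|_1\le\sqrt n\,\delta(Y)$, all claims follow. □

### 4.3 Baumann's interval bounding operation

Write $G_k(Y)=[\alpha_k,\beta_k]$. Baumann's operation is (3) with

$$b_k=\begin{cases}Y_k^L&\text{if }\alpha_k\ge0,\\[2pt] Y_k^R&\text{if }\alpha_k<0\text{ and }\beta_k\le0,\\[2pt] \dfrac{\beta_kY_k^L-\alpha_kY_k^R}{\beta_k-\alpha_k}&\text{if }\alpha_k<0<\beta_k.\end{cases}$$

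**Corollary 4** *Under the assumptions of Theorem 3, Baumann's interval bounding operation has rate of convergence $p=2$.*

*Proof* Each $b_k$ is a convex combination of $Y_k^L$ and $Y_k^R$. Hence $b\in Y$ and Theorem 3 applies. □

## 5 Examples

The proofs above are complete without this section. The first example shows why the textbook induction for Lipschitz interval extensions (Moore 1979), which requires every intermediate operation to be Lipschitzian, cannot replace Lemma 1.

*Example 1* The Weber objective $f(x)=\sum_j w_jm_j(x)$ with

$$m_j(x)=\sqrt{(x_1-a_{j1})^2+(x_2-a_{j2})^2}$$

is $(\sum_j|w_j|,\,1)$-admissible on every box. Theorem 2 therefore applies even if the box contains a demand point $a_j$, although the square root is then evaluated at zero, where it is not Lipschitzian.

None of the three exponents can be improved under the stated assumptions.

*Example 2* Let $X=[-1,1]$ and $Y=[-r,r]$ with $0<r\le1$. For $f(x)=x$, the natural operation has gap $r=\frac12\delta(Y)$. For $f(x)=x^2$ we have $G_1(Y)=[-2r,2r]$, and both second-order operations use $b=0$. Thus $LB(Y)=-2r^2$ and $z=\pm r$, and the gap is $3r^2=\frac34\delta(Y)^2$.

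Identity (2) does not depend on the Lipschitz conditions, so it can also be used when they fail.

*Example 3* Scholz (2012, Example 6) observed an empirical rate of one for the natural operation applied to

$$f(x)=\sqrt{\sin(7x)+\cos(3x)+2},$$

although the outer square root prevents his theorem from applying. We can prove this rate.

A zero of $f$ would require $7x=\frac32\pi+2k\pi$ and $3x=\pi+2l\pi$ with integers $k,l$. This gives $9+12k=14+28l$, which is impossible by parity. Hence $\mu=\min_X f>0$. By (2), we have $f(x)\in F(Y)$ for $x\in Y$, and $F(Y)^L=\sqrt{\sin(7y^1)+\cos(3y^2)+2}$ for some $y^1,y^2\in Y$. Therefore

$$0\le f(x)-F(Y)^L=\frac{f(x)^2-(F(Y)^L)^2}{f(x)+F(Y)^L}\le\frac{10}{\mu}\,\delta(Y).$$

## 6 Discussion

Theorem 2, Theorem 3, and Corollary 4 contain Theorem 5, Theorem 6, and Corollary 7 of Scholz (2012), with the same lower bounds, the same points $P(Y)$, and no additional assumption.

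The original proof quotes the fundamental theorem of interval analysis and the exactness of single-use expressions. It then proves two width lemmas and carries out a separate estimate for the centered form; the analogous argument for Baumann's form is omitted. The present proof consists of one induction, the inequality (1), and one substitution into (1). The left half of (1) gives the validity of the bounds, so the fundamental theorem is not needed as a separate step. The right half gives the rates. No derivative enclosure has its width estimated, and no minimizing slopes are selected.

The rates themselves are Scholz's. Lemma 1 is classical, and the proof of Theorem 2 is a condensed form of the arguments of Alefeld and Herzberger and of Scholz. The freedom to choose $b$ is also known, see Neumaier (1990) and Sect. 4.3 of Scholz (2012). Our contribution is the reduction in the proof of Theorem 3, which makes the second-order results instances of the first-order one. We are not aware of an earlier source for this reduction, though it is elementary enough that it may have been noticed before.
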